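\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\ii}{\mathrm i}
\newcommand{\jj}{\mathfrak j}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\title{The bulk two-point resolvent bound for one-cut $\beta$-ensembles\\ holds exactly when $\beta\le2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $s(z)$ be the Green's function of a $\beta$-ensemble with a regular one-cut analytic potential, such as the G$\beta$E. Zhang asked whether the GUE bound $N^2|\Cov(s(z),s(w))|\lesssim|\operatorname{Re}(z-w)|^{-2}$ persists in the bulk, down to the real axis, for other $\beta$ and other potentials. We prove it without loss for $\beta\le2$ and disprove it for every $\beta>2$. At macroscopic separation it then fails by the factor $N^{2-4/\beta}$, and it is restored only at the height $(1-2/\beta)\log N/(2\pi N\rho)$, where $\rho$ is the equilibrium density. Both statements come from an explicit asymptotic formula, valid for all $\beta>0$, which is uniform in the heights and in separations from the microscopic to the macroscopic scale. We also obtain the leading amplitude of each oscillating term in the bulk density.
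\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Two-point correlators of the Green's function}

The subject of this paper is the covariance of $s(z)=\frac1N\sum_{k}(x_k-z)^{-1}$ under the law
\begin{equation}
d\nu(\mathbf x)=\frac1{Z_N}\prod_{i<j}|x_i-x_j|^\beta\prod_{k=1}^Ne^{-\frac{N\beta}2V(x_k)}\,d\mathbf x,
\end{equation}
with $\beta>0$ fixed. The choice $V=x^2/2$ is the G$\beta$E. We allow any potential satisfying the hypotheses of \cite{BMP22}:
\begin{itemize}
\item $V$ is real analytic. For $x\ge M$ one has $V'(x)\ge c$ and $\sup_{M\le y\le x}V'(y)/y\le CV(x)$, and likewise for $V(-x)$.
\item After an affine change of variables, the equilibrium density is $\rho(x)=\rho_0(x)\sqrt{4-x^2}$ on $[-2,2]$, with $\rho_0>0$ there. The function $V/2-\int\log|\cdot-y|\rho(y)dy$ is minimal only on $[-2,2]$.
\end{itemize}
Covariances are bilinear. Write $z=E_z+\ii\sigma_z\eta_z$ with $\eta_z>0$ and $\sigma_z=\pm1$, and put
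\[
d=|E_z-E_w|+\eta_z+\eta_w,\qquad r=Nd,\qquad \Delta=2/\beta .
\]

For fixed $z,w\notin\R$, loop equations \cite{Jo98,BG13} show that $N^2\Cov(s(z),s(w))$ tends to
\begin{equation}
\mathcal C(z,w)=\frac1{\beta(z-w)^2}\Big(\frac{zw-4}{\sqrt{z^2-4}\sqrt{w^2-4}}-1\Big),
\end{equation}
where $\sqrt{z^2-4}\sim z$ at infinity. The same Gaussian fluctuations govern mesoscopic scales \cite{BL18,BMP22}. Closer to the axis, the local law of \cite{BMP22} gives the bound $C/(\eta_z\eta_w)$, which ignores the distance between the energies. For the GUE, Landon and Sosoe \cite[Proposition 8.4]{LS22} obtained
\begin{equation}\label{e:question}
N^2|\Cov(s(z),s(w))|\le\frac{N^{o(1)}}{(E_z-E_w)^2+\min(\eta_z,\eta_w)^2}.
\end{equation}
Zhang \cite[Section 3.2]{Zh26a} noted that this estimate would handle all frequencies at once in the central limit theorem (CLT) for $H^{1/2+\epsilon}$ test functions, and left open whether it holds for general $\beta$ and $V$. The revised version \cite{Zh26b} withdraws the claim of that CLT for all $\beta$, reports counterexamples for $\beta>4$, and proves it for the G$\beta$E with $\beta\le2$ by another method. We use no result from either version. Our first theorem settles \eqref{e:question} for the potentials above.

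\begin{theorem}\label{t:main}
Let $\kappa>0$, $|E_z|,|E_w|\le2-\kappa$ and $0<\eta_z,\eta_w\le1$.
\begin{enumerate}
\item[(a)] If $\beta\le2$, then $N^2|\Cov(s(z),s(w))|\le Cd^{-2}$ with $C=C(\beta,V,\kappa)$.
\item[(b)] Let $\beta>2$. Fix $E_z\ne E_w$ and $t\ge0$, and suppose that $2\pi N\rho(E_z)\eta_z$ and $2\pi N\rho(E_w)\eta_w$ both equal $t\log N+O(1)$. As $N\to\infty$,
\begin{align*}
N^2|\Cov(s(z),s(w))|&\asymp N^{2(1-2/\beta-t)}&&\text{if }t<1-2/\beta,\\
N^2\Cov(s(z),s(w))&=\mathcal C(z,w)+o(1)&&\text{if }t>1-2/\beta .
\end{align*}
\end{enumerate}
\end{theorem}

The case $t=0$ includes all microscopic and submicroscopic heights. The obstruction is an oscillation whose period is the particle spacing. To describe it, define for $x,y\in(-2,2)$
\begin{gather*}
\Lambda(x,y)=\frac{4-xy+\sqrt{(4-x^2)(4-y^2)}}{2|x-y|},\qquad G=\frac{\log\Lambda}{\beta\pi^2},\qquad
\mu(x)=\Big(1-\frac\beta2\Big)\int_{-2}^2G(x,y)\frac{\rho'(y)}{\rho(y)}dy,\\
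\Theta(x)=2\pi\Big(N\int_{-2}^x\rho+\mu(x)\Big),\qquad \mathfrak n(x)=2\pi N\rho(x)(4-x^2).
\end{gather*}
Here $\mu$ and $G$, extended by zero, are the limiting mean and covariance of the fluctuations of the counting function. For the G$\beta$E, $2\pi\mu(x)=(1-2/\beta)\arcsin(x/2)$. Finally set
\begin{gather*}
\omega_z=-2\pi\ii\sigma_z\,\Gamma(1+\Delta)\,\rho(E_z)\,\mathfrak n(E_z)^{-\Delta}\,e^{\ii\sigma_z\Theta(E_z)-2\pi N\rho(E_z)\eta_z},\\
\mathcal D(z,w)=\frac{2\ii\sigma_z\sqrt{4-E_z^2}}{\beta(w-E_z)\sqrt{w^2-4}},\qquad
\Xi_z(r)=r^{-1}+r^{-\Delta}e^{-2\pi N\rho(E_z)\eta_z}.
\end{gather*}

\begin{theorem}\label{t:asymp}
Let $\beta>0$. There are $c,C>0$, depending on $\beta,V,\kappa$, such that for $|E_z|,|E_w|\le2-\kappa$, $0<\eta_z,\eta_w\le1$ and $r\ge1$,
\begin{equation}\label{e:asymp}
\Cov(s(z),s(w))=\frac{\mathcal C(z,w)}{N^2}+\frac{\omega_z\mathcal D(z,w)+\omega_w\mathcal D(w,z)}N+\omega_z\omega_w\Big(\Lambda(E_z,E_w)^{-2\Delta\sigma_z\sigma_w}-1\Big)+\mathcal E,
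\end{equation}
where $|\mathcal E|\le Cr^{-c}\,\Xi_z(r)\,\Xi_w(r)$. Terms containing $\omega_z$ are omitted if $\eta_z>d/4$, and likewise for $w$.
\end{theorem}

The same argument describes the mean density $\rho_N$ of the empirical measure.

\begin{theorem}\label{t:density}
Fix $\beta,\kappa,\epsilon>0$ and an integer $Q\ge1$. Uniformly for $|x|\le2-\kappa$,
\[
\rho_N(x)=\sum_{|q|<Q}\alpha_q(x)e^{\ii q\Theta(x)}+O(N^{-Q^2\Delta+\epsilon}),
\]
where $\alpha_q^{(n)}=O(N^{n/2+\epsilon})$ for each $n\ge0$, $\alpha_0=\rho+O(N^{-1+\epsilon})$, and, for $q\neq0$ and some $c>0$,
\[
\alpha_q=\rho\,\mathfrak n^{-q^2\Delta}\big((-1)^qA_q+O(N^{-c})\big),\qquad A_q=\prod_{i=1}^{|q|}\frac{\Gamma(1+i\Delta)}{\Gamma(1-(i-1)\Delta)} .
\]
\end{theorem}

Formulas of this shape are predicted by Haldane's harmonic fluid theory \cite{Ha81} and by Forrester; see \cite{Fo10}. As $\eta_z,\eta_w\to0$, \eqref{e:asymp} gives the unsmoothed two-point function, which Br\'ezin and Zee \cite{BZ93} computed for $\beta=2$. For the Gaussian potential and even $\beta$, the density oscillations are due to Desrosiers and Forrester \cite{DF06}.

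For general $\beta$, the closest results concern the limiting process $\mathrm{Sine}_\beta$. After the decay bounds of \cite{QV25,DM26}, Assiotis \cite{As26} found the leading large-distance term of its pair correlation, including the transition at $\beta=2$. There $N\to\infty$ is taken first, so a statement such as \eqref{e:question} is out of reach. In that order of limits \eqref{e:asymp} reduces to \eqref{e:sine} below, in agreement with \cite{As26}.

Our method is to observe the counting function, with Gaussian noise, on all scales above $L$ particle spacings. This is a form of stochastic localization \cite{El13}, or equivalently of the Polchinski flow \cite{BBD24}. We choose the noise so that the conditional law is a gas whose correlations have range $L$. Each harmonic of its density then evolves separately as $L$ grows, and contracts at a rate computed by a complex Gaussian shift, as in \cite{MS77}. We also use local Gibbs measures in the spirit of \cite{BEY14,EY15}. The amplitudes are identified from the Morris integral.

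\subsection{Organization and notation of the paper}

All data may depend on $N$. An event has \emph{overwhelming probability} if its complement has probability $O(N^{-D})$ for every $D$. We write $X\prec Y$, or $X=O_\prec(Y)$, if $|X|\le N^\epsilon Y$ for every $\epsilon>0$ and large $N$, with overwhelming probability when $X$ is random. We call $X$ \emph{negligible} if $X\prec N^{-D}$ for every $D$, and write $X\simeq Y$ if $X-Y$ is negligible. Estimates are proved for arbitrary sequences of data, and so they are uniform in the data. Our observables have polynomially bounded moments, so exceptional events are discarded without comment.

We often use the following form of the Landau--Kolmogorov inequalities, for a smooth function $f$ on a unit ball of fixed dimension.
\begin{itemize}
\item[(I)] If all derivatives of $f$ are $\prec1$ and $f\prec m$ with $N^{-C}\le m\le1$, then all derivatives are $\prec m$. If $f\simeq0$ and each derivative is polynomially bounded, then all derivatives are negligible.
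\end{itemize}

From now on we use microscopic units: particles and spectral parameters are multiplied by $N$. Thus $s(z)=\sum_k(x_k-z)^{-1}$ and $r=|E_z-E_w|+\eta_z+\eta_w$, and $G,\mu,\Theta,\mathfrak n$ are read at $x/N$. The \emph{bulk} is $|x|\le(2-\kappa')N$ for a small fixed $\kappa'$. We order the particles and set
\[
b(x)=N\int_{-\infty}^{x/N}\rho,\qquad u(x)=\#\{k:x_k\le x\}-b(x),\qquad \jj=(1-\tfrac\beta2)\,b''/b',
\]
so that $\mu=G\jj$. We take the following facts from the literature.
\begin{itemize}
\item[(R)] $\|u\|_\infty\prec1$, and $\max|x_k|\le2N+\sqrt N$ with overwhelming probability. For $E$ in the bulk and $\eta\ge1$, each moment of $s(E+\ii\eta)$ is bounded uniformly \cite[Theorem 1.1, Corollaries 1.5 and 1.6]{BMP22}. The discrepancy of the circular $\beta$-ensemble is also $\prec1$ \cite[Section 1.3]{La21}.
\item[(H)] If probability densities on $\R^n$ satisfy $p(x\wedge x')p'(x\vee x')\ge p(x)p'(x')$, they admit a coupling with $x\le x'$ coordinatewise \cite{Pr74}.
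\end{itemize}

Section \ref{s:screen} constructs the screened gas and Section \ref{s:harm} computes its density, ending with Theorem \ref{t:density}. Theorems \ref{t:main} and \ref{t:asymp} are proved in Section \ref{s:cov}. The appendix contains two consequences of the loop equation.

\subsection{AI use statement, acknowledgements}

The arguments and the text of this paper were produced by an AI model. The question is due to A.~Zhang \cite{Zh26a}.

\section{Screening}\label{s:screen}

\subsection{Decomposition along scales}

Let $K$ be the Fourier multiplier $\beta\pi|p|$, so that $Kg(x)=\beta\,\mathrm{p.v.}\!\int(x-y)^{-1}dg(y)$. The kernel $G$ is its Green's function: $KGg=g$ on $(-2N,2N)$. By the Euler--Lagrange equation for $\rho$, the force $\partial_k\log\nu$ on a bulk particle equals $Ku(x_k)$. Values at a jump are symmetric limits, which removes the self-interaction.

Fix an even $\psi\in C_c^\infty(-1,1)$ with $\psi\ge0$, $\hat\psi\ge0$ and $\int_0^\infty t\psi(t)dt=1$. Split $\beta x^{-2}=J_L(x)+B_L(x)$, where
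\[
J_L(x)=\beta\int_0^L\psi(x/\ell)\frac{d\ell}{\ell^3},\qquad B_L(x)=\beta\int_L^\infty\psi(x/\ell)\frac{d\ell}{\ell^3}.
\]
We identify kernels with convolution operators. With $m_0=\beta\int\psi$, the operator $K_L=K+B_L$ is
\begin{equation}\label{e:KL}
K_Lg(x)=\mathrm{p.v.}\!\int J_L(x-y)(g(x)-g(y))dy+\frac{m_0}Lg(x).
\end{equation}
It has range $L$, and its symbol is smooth and comparable to $|p|+L^{-1}$. Its inverse has kernel $P_L(x)=P_1(x/L)$, where $P_1$ decays rapidly and, for a constant $c_0$,
\begin{equation}\label{e:P}
P_1(x)=\frac{c_0-\log|x|}{\beta\pi^2}+o(1)\qquad(x\to0).
\end{equation}
The kernel $\dot P_\ell=\partial_\ell P_\ell$ equals $\ell^{-1}\dot P_1(\cdot/\ell)$, and $\dot P_1$ is a positive definite Schwartz function.

Let $(\xi_\ell)$ be centered Gaussian fields, independent of the particles, such that $\xi_\ell$ has covariance $B_\ell$ and the increments are independent as $\ell$ decreases. Define
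\begin{equation}\label{e:phi}
\phi_L=P_L(B_Lu+\xi_L),\qquad \mathcal F_L=\sigma(\phi_\ell:\ell\ge L).
\end{equation}
By the Cameron--Martin formula, conditioning on $\mathcal F_L$ tilts $\nu$ by $\exp(\la K_L\phi_L,u\ra-\frac12\la u,B_Lu\ra)$. The force becomes $K_L(u-\phi_L)(x_k)$.

This motivates a definition. All scales $L$ will lie in $[N^\delta,N^{1-\delta}]$ for some arbitrarily small fixed $\delta$. Choose a smooth field $\phi$ and an interval $\mathcal I$ of bulk labels, and freeze the particles with $k\notin\mathcal I$ at positions $y_k$. The \emph{screened gas} on scale $L$ is the law of the remaining ordered particles with force $K_L(u-\phi)(x_k)$. The field is \emph{regular} if $L^n\phi^{(n)}\prec1$ in the bulk for each $n\ge0$. The gas is regular if in addition $b(y_k)-k\prec1$. By (R) and Gaussian tail bounds, conditioning $\nu$ on $\mathcal F_L$ and on $(x_k)_{k\notin\mathcal I}$ gives a regular gas with overwhelming probability.

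By \eqref{e:KL}, the gas depends only on $b+\phi$ and on the frozen particles within distance $L$ of the free region. It is covariant under translations, and under dilations that also rescale $L$. It is unchanged if we add $1$ to $\phi$ and to all labels. The mixed second derivatives of its log-weight are $J_L(x_i-x_j)\ge0$. Hence, by (H), the free particles move stochastically to the right when the $y_k$ increase or $K_L\phi$ decreases.

For a smooth $v$ supported in the free region, put $\partial_v=\sum_kv(x_k)\partial_k$ and $\tilde u=u-\phi$. Integration by parts gives $\E[\partial_vY+S_vY]=0$ for smooth $Y$, where
\begin{equation}\label{e:loop}
S_v=\sum_k\big(v'+vK_L\tilde u\big)(x_k)=\big\la K_L\big(v(b+\phi)'\big),\tilde u\big\ra+\Big(1-\frac\beta2\Big)\sum_kv'(x_k)+\la\tilde u,T_v\tilde u\ra .
\end{equation}
To get the second form, write $\sum\delta_{x_k}=d(b+\phi)+d\tilde u$ and symmetrize. The kernel is
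\[
T_v(x,y)=\tfrac12\partial_x\partial_y\big[(v(x)-v(y))U_L(x-y)\big],\qquad U_L(x)=\frac\beta x+\int_0^xB_L .
\]
Since $U_L'=-J_L$, it vanishes for $|x-y|>L$. Elsewhere it is at most $C\sum_{n=1}^3L^{n-3}\sup_{[x,y]}|v^{(n)}|$ in modulus.

\subsection{Rigidity and locality}

\begin{lemma}\label{l:rigid}
In a regular screened gas, $\|u\|_\infty\prec1$. If $g$ is supported in an interval of length $L$ in the free region and $L^n\|g^{(n)}\|_\infty\le1$ for $n\le3$, then
\begin{equation}\label{e:force}
\la K_Lg,\E u-\phi\ra=\la g,\jj\ra+O_\prec(L^{-1}).
\end{equation}
\end{lemma}

\begin{proof}
Choose $A=N^{o(1)}$ which bounds $L|K_L\phi|$ and $|b(y_k)-k|$. Enlarge it so that under $\nu$ it bounds $L|K_L\phi_L|$ in the bulk and $\|u\|_\infty$, with overwhelming probability. Let $n=\lceil CA\rceil$ with $C$ large. By Markov's inequality, some gas with free labels $\mathcal I-n$ has data $(\phi^0,y^0)$ obeying these bounds and satisfies $\|u\|_\infty\le A$ with overwhelming probability.

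Add $n$ to its field and to its labels. Then $K_L(\phi^0+n)=K_L\phi^0+nm_0/L\ge K_L\phi$ and $y^0_{k-n}\le y_k$. Monotonicity gives $b(x_k)\ge k-n-A$ in the given gas. The upper bound follows with $-n$ in place of $n$.

For \eqref{e:force}, use $\E S_v=0$ with $v=g/b'$. By the first part, $\la K_L(v\phi'),\tilde u\ra$ and $\la\tilde u,T_v\tilde u\ra$ are $O_\prec(L^{-1})$. Also $\sum v'(x_k)=-\int gb''/b'+O_\prec(L^{-1})$.
\end{proof}

\begin{lemma}\label{l:local}
Consider two regular gases on scale $L$ and an interval $I$. Suppose that within distance $L\log^2N$ of $I$ their fields agree and no particle is frozen. They can be coupled so that $x_k\simeq x_k'$ whenever either particle lies in $I$.
\end{lemma}

\begin{proof}
Condition both gases on the particles for which $b^{-1}(k)$ is farther than $\frac12L\log^2N$ from $I$. By Lemma \ref{l:rigid} we obtain two regular gases which differ only in their frozen positions $y,y'$. Comparing each with $y\vee y'$, we may assume $y\le y'$. Couple them monotonically, and let $H\ge0$ be the difference of their counting functions.

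For $x_0\in I$, let $W(x)=\operatorname{sech}((x-x_0)/(ML))$. If the constant $M$ is large, then \eqref{e:KL} gives $K_LW\ge\frac{m_0}{2L}W$. Subtract the two identities $\E S_v=0$ for $v=W/b'$, cut off near the frozen particles, where it is negligible. We have
\[
|v''|+|K_L(v\phi')|\prec L^{-2}W,\qquad |T_v(x,y)|\le CL^{-3}W(x)\mathbf 1_{|x-y|\le L}.
\]
Since $H\ge0$ and $\tilde u\prec1$ in both gases, for all $\epsilon,D>0$ we get
\[
\frac{m_0}{2L}\,\E\la W,H\ra\le\frac{N^\epsilon}{L^2}\,\E\la W,H\ra+N^{-D}.
\]
Thus $\E\la W,H\ra=\E\sum_k\int_{x_k}^{x_k'}W$ is negligible. Let $x_0$ run over a unit net of $I$.
\end{proof}

\subsection{One step of the flow}

Start from a regular gas on scale $L'=RL$ with field $\phi$, cut off outside the bulk. Continue the observation down to scale $L$. On scale $\ell$, the conditional law is the screened gas with the same frozen particles and with the regular field
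\[
\phi_\ell=\phi+P_\ell\big[(B_\ell-B_{L'})(u-\phi)+\xi_\ell-\xi_{L'}\big].
\]
For a field $\phi$ on scale $L$ we write $\Phi=b+\phi+P_L\jj$, where $\jj$ is smoothly cut off near the edges.

\begin{lemma}\label{l:flow}
At distance of order $N$ from the frozen particles,
\[
\Phi_L=\Phi_{L'}+\zeta+L^{-1}\varepsilon .
\]
Here $\zeta$ is a centered Gaussian field with covariance $P_{L'}-P_L$, and $\varepsilon$ is regular on scale $L$. In particular, for fixed $q$,
\begin{equation}\label{e:exp}
\E e^{2\pi\ii q\Phi_L(x)}=R^{-q^2\Delta}e^{2\pi\ii q\Phi_{L'}(x)}+O_\prec(L^{-1}).
\end{equation}
\end{lemma}

\begin{proof}
Let $\ell$ decrease, and put $h_\ell=K_\ell\phi_\ell$ and $\dot B_\ell=-\partial_\ell B_\ell$. Write $\E_\ell$ for the conditional expectation on scale $\ell$. By L\'evy's characterization,
\[
dh_\ell=\dot B_\ell\,\E_\ell u\,|d\ell|+d\tilde\xi_\ell,
\]
where the innovations $d\tilde\xi$ have the law of $d\xi$. Since $\dot P_\ell=P_\ell\dot B_\ell P_\ell$, this gives
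\[
d\phi_\ell=\dot P_\ell K_\ell(\E_\ell u-\phi_\ell)|d\ell|+P_\ell\,d\tilde\xi_\ell .
\]
The last term integrates to $\zeta$. By \eqref{e:force} and a partition of unity, the $n$th spatial derivative of the drift is $(\dot P_\ell\jj)^{(n)}+O_\prec(\ell^{-n-2})$. Integrating in $\ell$ proves the first claim. The second follows because $\zeta(x)$ has variance $\log R/(\beta\pi^2)$, by \eqref{e:P}.
\end{proof}

A functional $F$ of regular fields on scale $L$ is \emph{local at $x$} if two conditions hold. Up to a negligible error, it depends only on the field within distance $N^{o(1)}L$ of $x$. Its directional derivatives of every order along regular fields are $\prec1$. We say that $F$ has \emph{charge} $q\in\mathbb Z$ if $F(\phi+t)\simeq e^{2\pi\ii qt}F(\phi)$ for constants $t\prec1$.

\begin{lemma}\label{l:step}
Let $F$ be local at $x$, with charge $q\prec1$. Suppose that $F\prec m$ on regular fields, where $N^{-C}\le m\le1$. Fix a constant $\gamma$ with $0\le\gamma\le q^2\Delta$. There is a number $a\prec m$ such that, for every regular initial field $\phi$ on scale $RL$,
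\[
\E F(\phi_L)=R^{-\gamma}\Big(a\,e^{2\pi\ii q\phi(x)}+O_\prec(m/R)\Big)+O_\prec(m/L).
\]
\end{lemma}

\begin{proof}
By (I), all derivatives of $F$ are $\prec m$. So Lemma \ref{l:flow} lets us replace $\phi_L$ by $\chi+\zeta$, where $\chi=\phi+(P_{L'}-P_L)\jj$, at cost $O_\prec(m/L)$. Define $R^{-\gamma}a$ as the value of $\E F(\chi+\zeta)$ for $\phi=0$.

It suffices to prove the estimates with a loss $N^{C\epsilon}$, for each $\epsilon>0$. We may therefore assume $R\ge N^\epsilon$. Split $\zeta=\zeta_1+\zeta_2$ into independent parts at the scale $N^\epsilon L$. On the window that $F$ depends on, replace $\chi+\zeta_2$ by its Taylor polynomial at $x$ of degree $n$. The charge relation gives
\[
F(\chi+\zeta)=e^{2\pi\ii q(\chi+\zeta_2)(x)}f(\mathbf t+\mathbf Z)+O_\prec(N^{-n\epsilon}),\qquad f(\mathbf t)=F\Big(\zeta_1+\sum_{i=1}^n\frac{t_i}{i!}\Big(\frac{\cdot-x}L\Big)^i\Big),
\]
with the polynomial cut off outside the window. Here $t_i=L^i\chi^{(i)}(x)\prec R^{-1}$ and $Z_i=L^i\zeta_2^{(i)}(x)\prec N^{-\epsilon}$. With the same error, replace $f$ by its Taylor polynomial $f_n$ of degree $n$ at $0$. Its coefficients depend only on $\zeta_1$ and are $\prec m$. For a polynomial, the complex Gaussian shift is exact:
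\[
\E\big[e^{2\pi\ii q\zeta_2(x)}f_n(\mathbf t+\mathbf Z)\,\big|\,\zeta_1\big]=(N^\epsilon/R)^{q^2\Delta}\,\E\big[f_n(\mathbf t+\mathbf Z+2\pi\ii q\mathbf v)\,\big|\,\zeta_1\big],
\]
where $v_i=\Cov(Z_i,\zeta_2(x))=O(N^{-\epsilon})$. The last expectation is $\prec m$, and it changes by $O_\prec(m/R)$ if we set $\mathbf t=0$. Now take $n$ large.
\end{proof}

\section{Harmonics of the density}\label{s:harm}

\subsection{Separation of the harmonics}

Freeze $y_k=b^{-1}(k)$ whenever this point is outside a bulk interval slightly larger than the one of interest. Let $\varrho_L(x,\phi)$ be the intensity at $x$ of the resulting gas. Fix $\tau\in C_c^\infty$ with $\sum_{n\in\mathbb Z}\tau(\cdot+n)=1$, and define
\begin{equation}\label{e:harm}
\varrho_L^q(x,\phi)=\int\tau(t)e^{-2\pi\ii qt}\varrho_L(x,\phi+t)\,dt .
\end{equation}
Fix also an even Schwartz function $\theta$ such that $\hat\theta=1$ near $0$ and $\hat\theta(p)=0$ for $|p|\ge\min(1,\inf_{\rm bulk}b')$. Put $\theta_\ell=\ell^{-1}\theta(\cdot/\ell)$ and
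\[
Y^q_x=\sum_k\theta(x_k-x)\,e^{-2\pi\ii q(b(x_k)-b(x))}.
\]

\begin{lemma}\label{l:sep}
Let $\phi$ be regular.
\begin{enumerate}
\item[(a)] Each $\partial_x^n\varrho_L(x,\cdot)$ is $\prec1$ and local at $x$. Up to a negligible error, $\varrho_L(x,\phi)$ is the intensity of every regular gas with field $\phi$ and no frozen particle within $2L\log^2N$ of $x$.
\item[(b)] $\varrho_L\simeq\sum_{|q|\le Q_N}\varrho_L^q$ for some $Q_N=N^{o(1)}$. For $q\prec1$, the functional $\varrho_L^q$ has charge $q$, and
\begin{equation}\label{e:slow}
\partial_x^n\big[e^{-2\pi\ii q(b+\phi)(x)}\varrho_L^q(x,\phi)\big]\prec(L^{-1}+L/N)^n .
\end{equation}
\item[(c)] For $q\prec1$ we have $\varrho_L^q(x,\phi)\simeq\E Y^q_x$. Consequently, in the setting of Lemma \ref{l:flow},
\begin{equation}\label{e:tower}
\varrho_{L'}^q(x,\phi)\simeq\E\,\varrho_L^q(x,\phi_L).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
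(a) Differentiating in the field along $g$ produces a covariance with $\la K_Lg,u\ra$. Let $Y$ be a product of such factors, for regular directions $g$ supported within $N^{o(1)}L$ of $x$. Let $v$ be a bump on scale $L$, equal to $1$ near $x$. For $f$ supported in $[x-1,x+1]$,
\[
\E\Big[Y\sum f^{(n)}(x_k)\Big]=(-1)^n\,\E\Big[\sum f(x_k)\;(\partial_v+S_v)^nY\Big]\prec\|f\|_\infty ,
\]
by \eqref{e:loop}, Lemma \ref{l:rigid} and the identity $\partial_v\la g,u\ra=-\sum(vg)(x_k)$. As $n$ is arbitrary, all mixed derivatives of the intensity are $\prec1$ pointwise. For directions with larger support they are polynomially bounded. Lemma \ref{l:local} gives locality when the intensity is tested against Lipschitz functions. By (I) it then holds pointwise, and for all derivatives.

(b) Relabeling and (a) give $\varrho_L(x,\phi+1)\simeq\varrho_L(x,\phi)$. The Fourier expansion and the charge relation follow, and large $q$ are removed by integrating \eqref{e:harm} by parts. Write $\tilde b=b+\phi$. For $|t|\le1$, translation covariance gives $\varrho_L(x+t,\phi)\simeq\varrho_L(x,\tilde b(\cdot+t)-b)$. Hence
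\[
e^{-2\pi\ii q\tilde b(x+t)}\varrho_L^q(x+t,\phi)\simeq e^{-2\pi\ii q\tilde b(x)}\varrho_L^q(x,\phi+g_t),\qquad g_t(y)=\tilde b(y+t)-\tilde b(y)-\tilde b(x+t)+\tilde b(x).
\]
On the window around $x$, $\partial_t^ng_t$ is $(L^{-1}+L/N)^n$ times a regular field. The chain rule and (I) give \eqref{e:slow}.

(c) Insert the Fourier expansion into $\E Y^q_x$. By \eqref{e:slow}, the term with index $q'$ is the integral of $\theta(y-x)e^{2\pi\ii(q'-q)b'(x)(y-x)}$ against a function whose $n$th derivative near $x$ is $\prec N^{-cn}$. Expand this function at $x$. All derivatives of $\hat\theta$ at the points of $2\pi b'(x)\mathbb Z$ vanish, apart from the value $\hat\theta(0)=1$. Only $\varrho^q_L(x,\phi)$ remains. Since $Y_x^q$ does not depend on $L$, \eqref{e:tower} is the tower property.
\end{proof}

\subsection{The density of the screened gas}

\begin{proposition}\label{p:haldane}
There are constants $\mathcal A_q$, depending only on $\beta$ and $\psi$, such that for regular $\phi$, fixed $q\ne0$ and fixed $Q\ge1$,
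\begin{align}
\varrho_L^0(x,\phi)&=\varrho_L^0(x,0)+\phi'(x)+O_\prec(L^{-3/2}),\qquad \varrho_L^0(x,0)=b'(x)+O_\prec(L^{-1}),\label{e:H0}\\
\varrho_L^q(x,\phi)&=b'(x)\big(b'(x)L\big)^{-q^2\Delta}\big(\mathcal A_q\,e^{2\pi\ii q\Phi(x)}+O_\prec(L^{-1/2})\big),\label{e:Hq}\\
\varrho_L(x,\phi)&=\sum_{|q|<Q}\varrho_L^q(x,\phi)+O_\prec(L^{-Q^2\Delta}).\label{e:Htail}
\end{align}
\end{proposition}

\begin{proof}
We iterate \eqref{e:tower} and Lemma \ref{l:step} with ratios $R\le N^\epsilon$. The number of steps is bounded and $\epsilon$ is arbitrary, so losses $N^{C\epsilon}$ are absorbed in $\prec$.

\emph{Upper bound.} Let $q\prec1$ and fix $\gamma\le q^2\Delta$. Start from $\varrho^q\prec1$ on a scale $N^{O(\epsilon)}$ exceeding $N^{(\gamma+1)\epsilon}$. Each step gains $R^{-\gamma}$, so $\varrho^q_L\prec L^{-\gamma}$. This proves \eqref{e:Htail}.

\emph{Shape.} Fix $q\neq0$ and $\gamma=q^2\Delta$. Write
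\[
\varrho_L^q(x,\phi)=L^{-\gamma}a_L\,e^{2\pi\ii q\Phi(x)}+F_L(\phi),\qquad F_L(0)=0,
\]
so that $a_L\prec1$. Suppose that $F_L\prec L^{-\gamma}e_L$. Apply \eqref{e:exp} to the first term and Lemma \ref{l:step} to the second. We find that we may take
\[
e_{RL}=e_L/R+R^\gamma/L,\qquad\text{and that}\qquad a_{RL}-a_L\prec e_L+R^\gamma/L .
\]
Starting from $e=1$ on a scale $N^{O(\epsilon)}$, we obtain
\begin{equation}\label{e:cauchy}
F_L\prec L^{-\gamma-1},\qquad a_{L'}-a_L\prec L^{-1}\quad\text{for all }L'\ge L .
\end{equation}

\emph{The constant.} Consider the gas on scale $\ell$ with $b(y)=y$, whose particles are frozen at $y_k=k$ for $|k|\ge\ell\log^3\ell$. Let $\ell^{-\gamma}\mathcal A_q(\ell)$ be its harmonic \eqref{e:harm} at $x=0$, $\phi=0$. This number does not depend on $N$ or $V$.

If $L\le\sqrt N$, there is a regular field which makes $b+\phi$ equal to the tangent line of $b$ at $x$, within distance $L\log^4N$ of $x$. Locality, the symmetries of the gas and \eqref{e:cauchy} give
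\[
a_L=b'(x)^{1-\gamma}\mathcal A_q(b'(x)L)+O_\prec(L^{-1}).
\]
Taking $N=\lceil\ell^3\rceil$ in \eqref{e:cauchy}, we get $|\mathcal A_q(\ell')-\mathcal A_q(\ell)|\le\ell^{-1+o(1)}$ for $\ell\le\ell'\le2\ell$. So $\mathcal A_q(\ell)$ converges at this rate to a limit $\mathcal A_q$. Comparing $a_L$ with $a_{\min(L,\sqrt N)}$ proves \eqref{e:Hq}.

\emph{Charge zero.} Put $F_L(\phi)=\varrho^0_L(x,\phi)-b'(x)-\phi'(x)$. First let $L\le\sqrt N$ and $\ell=N^{-\epsilon}L$. By \eqref{e:slow}, convolution with $\theta_\ell$ reproduces $\varrho_L^0$ and removes the other harmonics. Thus
\[
F_L(\phi)\simeq-\la K_Lg,\E u-\phi\ra,\qquad g=P_L\theta_\ell'(\cdot-x).
\]
The function $g$ is $N^{C\epsilon}L^{-1}$ times a rapidly convergent combination of bumps as in Lemma \ref{l:rigid}. Since $|\jj|\le C/N$, \eqref{e:force} gives $F_L\prec L^{-2}$.

For larger scales, \eqref{e:tower} and Lemma \ref{l:flow} give
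\[
F_{RL}(\phi)=\E F_L(\phi_L)+\big((P_{RL}-P_L)\jj\big)'(x)+O_\prec(L^{-2}).
\]
Hence $F_L\prec N^{-1}$ for $L\ge\sqrt N$. If $F_L-F_L(0)\prec e_L$, then Lemma \ref{l:step} with $q=0$ allows $e_{RL}=e_L/R+L^{-2}$. Starting from $e_{\sqrt N}=N^{-1}$ gives $F_L-F_L(0)\prec N^{-1/2}L^{-1}$. This proves \eqref{e:H0}.
\end{proof}

\subsection{The amplitudes}

We next average over the field \eqref{e:phi}. By Lemma \ref{l:clt}, we may treat $u$ as Gaussian with mean $\mu$ and covariance $G$, at cost $O_\prec(L^{-1})$. Recall that $P_LB_L=1-P_LK$, that $KG=1$ on $(-2N,2N)$, and that $P_L$ decays rapidly. So in this Gaussian model, at bulk points,
\begin{equation}\label{e:gauss}
2\pi\,\E\Phi_L\simeq\Theta,\qquad \Cov(\phi_L,\phi_L)=(1-P_LK)G(1-KP_L)+P_LB_LP_L\simeq G-P_L .
\end{equation}
By \eqref{e:P}, the variance of $\phi_L(x)$ is
\begin{equation}\label{e:var}
\frac1{\beta\pi^2}\Big(\log\frac{N(4-(x/N)^2)}L-c_0\Big).
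\end{equation}

\begin{lemma}\label{l:amp}
$\mathcal A_q=(-1)^qA_q\,(2\pi e^{c_0})^{-q^2\Delta}$.
\end{lemma}

\begin{proof}
View the circular $\beta$-ensemble as an $N$-periodic configuration with $b(x)=x$. Its force is again $Ku(x_k)$. Define $\phi_L$ by \eqref{e:phi}, using periodic noise with covariance the periodization of $B_L$. Let $[f]$ denote the average of $f$ over a period. Choose the labeling so that $[\phi_L]\in[0,1)$; a change of labeling adds the same integer to $u$ and $\phi_L$. Given $\phi_L$ and the particles outside an arc, we obtain a screened gas. The preceding sections used only the smoothness of $b$ and rigidity, so they apply here, with $\jj=0$.

Let $\gamma=q^2\Delta$ and $L=N^{1-\delta}$, with $\delta$ small in terms of $\gamma$. In Lemma \ref{l:clt}, the covariance of $u-[u]$ is $-(\beta\pi^2)^{-1}\log|2\sin(\pi x/N)|$. As in \eqref{e:gauss}, the Gaussian approximating $\phi_L(0)-[\phi_L]$ is centered, with variance $(\beta\pi^2)^{-1}(\log\frac N{2\pi L}-c_0)+o(1)$. Then \eqref{e:Hq} gives
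\begin{equation}\label{e:circ}
\E\big[Y_0^q\,e^{-2\pi\ii q[\phi_L]}\big]=N^{-\gamma}\big(\mathcal A_q(2\pi e^{c_0})^\gamma+o(1)\big).
\end{equation}
The difference $[\phi_L]-[u]$ is an independent Gaussian of variance $O(L/N)$. Hence we may replace $[\phi_L]$ by $[u]$.

Given a particle at $0$, let $z_k=-e^{2\pi\ii x_k/N}$ for the other $N-1$ particles. They have density proportional to $\prod|1+z_k|^\beta\prod_{i<j}|z_i-z_j|^\beta$, and $e^{-2\pi\ii q[u]}=(-1)^q\prod z_k^q$. The Morris integral \cite[Chapter 4]{Fo10} evaluates the mean of this product:
\[
\E\prod_kz_k^q=\prod_{j=1}^{N-1}\frac{\Gamma(1+j\beta/2)^2}{\Gamma(1+j\beta/2+q)\,\Gamma(1+j\beta/2-q)}=\prod_{i=1}^{|q|}\prod_{j=1}^{N-1}\frac{j-(i-1)\Delta}{j+i\Delta}=N^{-\gamma}(A_q+o(1)).
\]
Translating the configuration by $x$ lowers $[u]$ by $x$, and $\int\theta=1$. So $\E[Y_0^qe^{-2\pi\ii q[u]}]$ is $(-1)^q$ times this expression. Compare with \eqref{e:circ}.
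\end{proof}

\begin{proof}[Proof of Theorem \ref{t:density}]
Put $\alpha_q=e^{-\ii q\Theta}\E_\nu Y_x^q$. By Lemma \ref{l:sep}, $\E_\nu Y^q_x\simeq\E\varrho_L^q(x,\phi_L)$ on every scale $L$. The intensity of $\nu$ is Lipschitz by Lemma \ref{l:crude}, so it may be mollified on scale $N^{-D}$. It therefore equals $\E\varrho_L(x,\phi_L)$ up to a negligible error.

The derivative bounds follow from \eqref{e:slow} with $L=\sqrt N$. For the other claims, take $L=N^{1-\delta}$ with $\delta$ small. Average Proposition \ref{p:haldane}, using \eqref{e:gauss}, \eqref{e:var} and Lemma \ref{l:amp}.
\end{proof}

\section{Asymptotics of the covariance}\label{s:cov}

\subsection{Reduction to two regimes}

\begin{proof}[Proof of Theorem \ref{t:main}, assuming Theorem \ref{t:asymp}]
Every term of \eqref{e:asymp} is $O(\Xi_z(r)\Xi_w(r))$. If $\beta\le2$, then $\Xi_z(r)\le2/r$, which proves (a) for $r\ge1$. The case $r<1$ is Lemma \ref{l:crude}.

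In (b) we have $r\asymp N$ and $|\omega_z|\asymp|\omega_w|\asymp N^{-\Delta-t}$, while $\Lambda>1$ is fixed. The third term of \eqref{e:asymp} dominates if $\Delta+t<1$. If $\Delta+t>1$, all terms but the first are $o(N^{-2})$.
\end{proof}

We turn to Theorem \ref{t:asymp}. For bounded $r$ it follows from Lemma \ref{l:crude}. That lemma also shows that the covariance is uniformly Lipschitz in the heights when $r\ge1$. So we may assume that $r$ is large and that
\[
\eta_z,\eta_w\ge r^{-10}.
\]
We first treat $r\ge N^\epsilon$, for an arbitrary fixed $\epsilon>0$. Smaller separations are then reduced to this case by lowering $N$.

\subsection{Mesoscopic and macroscopic separations}\label{s:long}

Let $L=r^{1-\delta}$, with $\delta$ small in terms of $\beta$. Split $g_z=(\cdot-z)^{-1}$ into
\begin{equation}\label{e:split}
g_z^\flat=\theta_L*g_z,\qquad g_z^\sharp=g_z-g_z^\flat,
\end{equation}
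and put $X_z^\flat=\int g_z^\flat\,du$ and $X_z^\sharp=\sum_kg_z^\sharp(x_k)$. Up to a constant, $s(z)=X_z^\flat+X_z^\sharp$.

Suppose $\sigma_z=1$; the other case follows by conjugation. Then $\int g_z^\sharp f$ is the value at $E_z$ of the Fourier multiplier
\begin{equation}\label{e:mult}
2\pi\ii\,\mathbf 1_{p>0}\,e^{-\eta_zp}\big(1-\hat\theta(Lp)\big)
\end{equation}
applied to $f$. We have $\|g_z^\sharp\|_1\prec1$, and $g_z^\sharp$ decays rapidly beyond distance $L$ from $E_z$. It is negligible if $\eta_z>r/4$, and in that case we discard $X_z^\sharp$.

\emph{The conditional mean.} With $c_1=\min(\frac12,3\Delta)$ and $b'=b'(E_z)$, we claim that
\begin{equation}\label{e:ope}
\int g_z^\sharp\,\varrho_L(\cdot,\phi)=\mathrm{const}+\int g_z^\sharp\phi'+\Omega_z+O_\prec\big(L^{-c_1}\Xi_z(L)\big),\qquad
\Omega_z=\frac{2\pi\ii\,b'\mathcal A_1}{(b'L)^{\Delta}}\,e^{2\pi\ii\Phi(E_z)-2\pi b'\eta_z}.
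\end{equation}
The harmonic $q=0$ gives the first two terms, by \eqref{e:H0}. For large fixed $Q$, the remainder in \eqref{e:Htail} is absorbed in the error.

For $0<|q|<Q$, write $\varrho_L^q(x,\phi)=e^{2\pi\ii qb'(x-E_z)}f_q(x)$. By \eqref{e:slow}, $f_q^{(n)}\prec N^{-cn}$ on the relevant window. After a smooth cutoff, the Fourier transform of $f_q$ is therefore negligible outside $|p|\le N^{-c/2}$. Expand \eqref{e:mult} around $p=2\pi qb'$. The contribution of $q<0$ is negligible. That of $q>0$ is
\[
2\pi\ii\,e^{-2\pi qb'\eta_z}\sum_{n\le n_0}\frac{(\ii\eta_z)^n}{n!}f_q^{(n)}(E_z)+O(N^{-D}),
\]
for $n_0$ large in terms of $D$. Only $\eta_z\le\log^2N$ matters here. By \eqref{e:Hq} and (I), $f_q^{(n)}(E_z)\prec L^{-q^2\Delta-1/2}$ for $n\ge1$, and $f_q(E_z)\prec L^{-4\Delta}$ for $q\ge2$. The term $q=1$, $n=0$ gives $\Omega_z$. This proves \eqref{e:ope}.

\emph{Conditioning.} Let $M_z=\int g_z^\sharp\varrho_L(\cdot,\phi_L)$. If neither $X_z^\sharp$ nor $X_w^\sharp$ was discarded, then $|E_z-E_w|\ge r/2$. Condition on $\mathcal F_L$, and freeze the particles whose classical locations are not within $cr$ of $E_z$, with $c$ small. This determines $X_w^\sharp$ up to a negligible error. By Lemma \ref{l:sep}(a), the conditional mean of $X_z^\sharp$ is still $M_z$. Hence
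\[
\Cov(X_z^\sharp,X_w^\sharp)\simeq\Cov(M_z,M_w).
\]
For the mixed terms, note that $\hat B_L\ge c/L$ on the frequency support of $g^\flat_w$. So we may define the $\mathcal F_L$-measurable variable
\[
\tilde X_w^\flat=-\big\la B_L^{-1}(g_w^\flat)',\,B_Lu+\xi_L\big\ra .
\]
It equals $X_w^\flat$ plus a centered Gaussian of variance $O(L^{-2})$, independent of the particles. Thus $\tilde X_w^\flat\prec L^{-1}$ and $\Cov(X_z^\sharp,X_w^\flat)\simeq\Cov(M_z,\tilde X_w^\flat)$. Altogether,
\begin{equation}\label{e:four}
\Cov(s(z),s(w))\simeq\Cov(M_z,M_w)+\Cov(M_z,\tilde X_w^\flat)+\Cov(\tilde X_z^\flat,M_w)+\Cov(X_z^\flat,X_w^\flat).
\end{equation}

\emph{The Gaussian computation.} Insert \eqref{e:ope} into \eqref{e:four} and apply Lemma \ref{l:clt}. The total error is $O_\prec(L^{-c_1}\Xi_z(L)\Xi_w(L))$. Since $\Xi_z(L)\le r^{\delta(1+\Delta)}\Xi_z(r)$, this is acceptable for small $\delta$.

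In the Gaussian model, \eqref{e:gauss} holds, and for bulk $x$ and $k=-(g^\flat_w)'$,
\[
\Cov(\phi_L(x),\tilde X_w^\flat)=\big((1-P_LK)Gk+P_Lk\big)(x)\simeq Gk(x).
\]
The kernel $P_L$ is negligible between the two windows. So every covariance in \eqref{e:four} between a Gaussian variable attached to $z$ and one attached to $w$ is computed with the kernel $G$. Moreover $\E\Omega_z\simeq\omega_z$, by \eqref{e:var} and Lemma \ref{l:amp}. Recombining $g^\sharp$ and $g^\flat$, we obtain
\[
\la g_z',Gg_w'\ra-2\pi\ii\sigma_z\omega_z\,Gg_w'(E_z)-2\pi\ii\sigma_w\omega_w\,Gg_z'(E_w)+\omega_z\omega_w\big(e^{-4\pi^2\sigma_z\sigma_wG(E_z,E_w)}-1\big).
\]
In macroscopic units,
\[
\partial_yG(x,y)=\frac{\sqrt{4-x^2}}{\beta\pi^2(x-y)\sqrt{4-y^2}},\qquad\text{whence}\qquad -Gg_w'(x)=\frac{\sqrt{4-x^2}}{\beta\pi(w-x)\sqrt{w^2-4}},
\]
and one more integration gives $\la g_z',Gg_w'\ra=\mathcal C(z,w)$. This is \eqref{e:asymp} for $r\ge N^\epsilon$.

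\subsection{Short separations}

Fix a macroscopic bulk energy $E$ and offsets $\hat z,\hat w$ of size at most $r$. Let $\Sigma_N$ be the covariance at $z=NE+\hat z$ and $w=NE+\hat w$ in the ensemble of size $N$. We claim that for some $c_2>0$ and all large $N$,
\begin{equation}\label{e:compare}
|\Sigma_N-\Sigma_{N'}|\le N^{-c_2}\qquad\text{if }r\le N^{c_2}\text{ and }\sqrt N\le N'\le N .
\end{equation}

In both ensembles use the splitting \eqref{e:split} on the scale $\ell=N^{1/20}$. By (R), $X^\flat\prec\ell^{-1}$ and $X^\sharp\prec r^{10}$. So it suffices to compare the means of $Y\in\{X_z^\sharp,X_w^\sharp,X_z^\sharp X_w^\sharp\}$.

As in Lemma \ref{l:sep}, the mean of $r^{-20}Y$ in the gas on scale $\ell$ is a local functional of the field, with period $1$. Decompose it into charges by \eqref{e:harm}. Apply Lemma \ref{l:step} with $R=\ell$, taking $\gamma=0$ for $q=0$ and $\gamma=\Delta$ otherwise. It shows that the mean of $Y$ on scale $\ell^2$ is the same for all regular fields, up to $O_\prec(r^{20}\ell^{-\min(1,\Delta)})$.

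Within this error, $\E_\nu Y$ may therefore be computed with any one regular field. Since $\ell^2\le\sqrt{N'}$, we can choose it so that, near the base point, $b+\phi$ is linear with slope $\rho(E)$ and takes an integer value at that point. By Lemma \ref{l:local}, the result is the same for $N$ and $N'$. This proves \eqref{e:compare}.

The main terms of \eqref{e:asymp} also satisfy \eqref{e:compare}, after decreasing $c_2$. Indeed, up to $O(r^CN^{-\min(1,\Delta)})$, their sum is $0$ if $\sigma_z=\sigma_w$. If $\sigma_z=1=-\sigma_w$, it is
\begin{equation}\label{e:sine}
-\frac2{\beta(\hat z-\hat w)^2}+\Gamma(1+\Delta)^2\,(2\pi\rho(E))^{2-2\Delta}\,\frac{e^{2\pi\ii\rho(E)(\hat z-\hat w)}}{|\operatorname{Re}(\hat z-\hat w)|^{2\Delta}},
\end{equation}
with the second term omitted when a height exceeds $r/4$.

Let $N_0=\lceil r^{3/c_2}\rceil$. If $N\le N_0$, Section \ref{s:long} applies directly. Otherwise apply \eqref{e:compare} along the sequence $N_0,N_0^2,N_0^4,\dots,N$. The remainders $\mathcal E$ for the sizes $N$ and $N_0$ then differ by $O(r^{-3})$. Section \ref{s:long} applies to $N_0$, with $\kappa/2$ in place of $\kappa$. Since $\Xi_z(r)\Xi_w(r)\ge r^{-2}$, Theorem \ref{t:asymp} follows. \qed

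\appendix

\section{Two consequences of the loop equation}

Under $\nu$ we have $\E[\partial_vY+S_vY]=0$ for smooth compactly supported $v$, now with
\begin{equation}\label{e:gloop}
S_v=\sum_kv'(x_k)+\beta\sum_{i<j}\frac{v(x_i)-v(x_j)}{x_i-x_j}-\frac\beta2\sum_kv(x_k)V'(x_k/N).
\end{equation}

\begin{lemma}\label{l:crude}
For bulk energies, all heights, and $n,n'\in\{0,1\}$,
\[
|\E s^{(n)}(z)|\le C,\qquad|\E[s^{(n)}(z)s^{(n')}(w)]|\le C\min(r,1)^{-2-n-n'} .
\]
\end{lemma}

\begin{proof}
Let $t=\min(r,1)/10$ and
\[
X=1+|s(E_z+\ii\max(1,\eta_z))|+|s(E_w+\ii\max(1,\eta_w))|.
\]
By (R), $X$ has bounded moments. If $\eta_z\le1$, at most $CX$ particles lie within distance $2$ of $E_z$. The Stieltjes transform of the others is $O(X)$ within distance $1$ of $E_z$, along with each derivative. In particular $|s^{(n)}(z)|\le CXt^{-1-n}$ whenever $\eta_z\ge t$.

If $\eta_z<t$, let $\chi$ be a bump equal to $1$ within distance $t$ of $E_z$ and supported within distance $2t$. Put $f(x)=\chi(x)(x-z)\log((x-z)/t)$, so that $|f|\le Ct$. Let $v$ be a bump equal to $t$ on the support of $\chi$ and supported within distance $3t$ of $E_z$. Then
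\[
s^{(n)}(z)=(-1)^nt^{-n-2}\,\partial_v^{\,n+2}\sum_kf(x_k)+\text{remainder}.
\]
The remainder is a linear statistic, smooth on scale $t$, of size $O(Xt^{-1-n})$.

Do the same at $w$ if $\eta_w<t$; the two vector fields then have disjoint supports. Move every $\partial_v$ off the singular terms by integration by parts. By \eqref{e:gloop} and the first paragraph, $S_v$ and its iterated derivatives along these fields are $O(X^2)$. The second bound follows. The first is obtained in the same way with $t=1/10$.
\end{proof}

The next lemma is Johansson's argument \cite{Jo98}, in the quantitative form used in \cite{BEYY16,BMP22}.

\begin{lemma}\label{l:clt}
Let $f_1,\dots,f_m$ be real functions with $f_i^{(n)}(x)\prec(L+|x-e_i|)^{-n}$ for all $n\ge1$, where the $e_i$ are bulk points. For bounded $\mathbf t\in\R^m$ and $f=\sum t_if_i$,
\[
\E\exp\Big(\ii\int f\,du\Big)=\exp\Big(-\ii\la f',\mu\ra-\tfrac12\la f',Gf'\ra\Big)+O_\prec(L^{-1}).
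\]
The same error bound holds after differentiating in $\mathbf t$. The statement also holds for periodic functions and the circular ensemble, with $\mu=0$ and $G=K^{-1}$ on functions of mean zero.
\end{lemma}

\begin{proof}
On a macroscopic neighborhood of $[-2N,2N]$, set
\[
v(x)=-\frac N{\pi^2\rho_0(x/N)}\int_{-2N}^{2N}\frac{f(x)-f(y)}{x-y}\frac{dy}{\sqrt{4N^2-y^2}},
\]
and cut it off outside. Then $vb'=-\beta Gf'$. The part $v_i$ coming from $f_i$ satisfies $v_i^{(n)}\prec(L+|x-e_i|)^{-n}$ for $n\ge0$, by differentiating the difference quotient. Expanding \eqref{e:gloop} around $b$ gives
\[
S_v=\beta\int\mathcal Mv\,du+\Big(1-\frac\beta2\Big)\sum_kv'(x_k)+\frac\beta2\iint\frac{v(x)-v(y)}{x-y}\,du(x)\,du(y),
\]
where $\mathcal Mv(x)=\int\frac{v(x)-v(y)}{x-y}db(y)-\frac12V'(x/N)v(x)$. On $(-2N,2N)$ we have $\beta(\mathcal Mv)'=-K(vb')=\beta f'$. Near the edges $\mathcal Mv-f$ is smooth on scale $N$. It is therefore constant up to a negligible error on $|x|\le2N+\sqrt N$.

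The mixed derivative of the difference quotient of $v_i$ is $\prec a^{-1}a'^{-2}$, where $a\le a'$ are the numbers $L+|x-e_i|$ and $L+|y-e_i|$. By (R), the double integral is $O_\prec(L^{-1})$. The sums $\sum v'(x_k)$ and $\sum(vf')(x_k)$ equal their integrals against $db$ with the same error. With $X=\int f\,du$, this yields
\[
S_v=\beta\big(X+\la f',\mu\ra\big)+O_\prec(L^{-1}),\qquad \partial_vX=-\beta\la f',Gf'\ra+O_\prec(L^{-1}).
\]
Taking $Y=e^{\ii tX}$, we get
\[
\partial_t\,\E e^{\ii tX}=-\big(\ii\la f',\mu\ra+t\la f',Gf'\ra\big)\E e^{\ii tX}+O_\prec(L^{-1}).
\]
Integrate over $0\le t\le1$, using $\la f',Gf'\ra\ge0$. Derivatives in $\mathbf t$ are handled by (I). On the circle, repeat the argument with $v=-\beta K^{-1}f'$.
\end{proof}

\begin{thebibliography}{BEYY16}
\small

\bibitem[As26]{As26} T.~Assiotis, \emph{BKT transition for $\mathsf{Sine}_\beta$}, arXiv:2610.13484.

\bibitem[BBD24]{BBD24} R.~Bauerschmidt, T.~Bodineau and B.~Dagallier, \emph{Stochastic dynamics and the Polchinski equation: an introduction}, Probab. Surv. 21 (2024).

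\bibitem[BL18]{BL18} F.~Bekerman and A.~Lodhia, \emph{Mesoscopic central limit theorem for general $\beta$-ensembles}, Ann. Inst. Henri Poincar\'e Probab. Stat. 54 (2018).

\bibitem[BG13]{BG13} G.~Borot and A.~Guionnet, \emph{Asymptotic expansion of $\beta$ matrix models in the one-cut regime}, Comm. Math. Phys. 317 (2013).

\bibitem[BEY14]{BEY14} P.~Bourgade, L.~Erd\H os and H.-T.~Yau, \emph{Universality of general $\beta$-ensembles}, Duke Math. J. 163 (2014).

\bibitem[BEYY16]{BEYY16} P.~Bourgade, L.~Erd\H os, H.-T.~Yau and J.~Yin, \emph{Fixed energy universality for generalized Wigner matrices}, Comm. Pure Appl. Math. 69 (2016).

\bibitem[BMP22]{BMP22} P.~Bourgade, K.~Mody and M.~Pain, \emph{Optimal local law and central limit theorem for $\beta$-ensembles}, Comm. Math. Phys. 390 (2022).

\bibitem[BZ93]{BZ93} E.~Br\'ezin and A.~Zee, \emph{Universality of the correlations between eigenvalues of large random matrices}, Nuclear Phys. B 402 (1993).

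\bibitem[DF06]{DF06} P.~Desrosiers and P.~J.~Forrester, \emph{Hermite and Laguerre $\beta$-ensembles: asymptotic corrections to the eigenvalue density}, Nuclear Phys. B 743 (2006).

\bibitem[DM26]{DM26} L.~Dumaz and M.~Malvy, \emph{Long-range correlation of the $\mathrm{Sine}_\beta$ point process}, arXiv:2603.15289.

\bibitem[El13]{El13} R.~Eldan, \emph{Thin shell implies spectral gap up to polylog via a stochastic localization scheme}, Geom. Funct. Anal. 23 (2013).

\bibitem[EY15]{EY15} L.~Erd\H os and H.-T.~Yau, \emph{Gap universality of generalized Wigner and $\beta$-ensembles}, J. Eur. Math. Soc. 17 (2015).

\bibitem[Fo10]{Fo10} P.~J.~Forrester, \emph{Log-gases and random matrices}, Princeton University Press, 2010.

\bibitem[Ha81]{Ha81} F.~D.~M.~Haldane, \emph{Effective harmonic-fluid approach to low-energy properties of one-dimensional quantum fluids}, Phys. Rev. Lett. 47 (1981).

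\bibitem[Jo98]{Jo98} K.~Johansson, \emph{On fluctuations of eigenvalues of random Hermitian matrices}, Duke Math. J. 91 (1998).

\bibitem[La21]{La21} G.~Lambert, \emph{Mesoscopic central limit theorem for the circular $\beta$-ensembles and applications}, Electron. J. Probab. 26 (2021); section numbers refer to arXiv:1902.06611.

\bibitem[LS22]{LS22} B.~Landon and P.~Sosoe, \emph{Almost-optimal bulk regularity conditions in the CLT for Wigner matrices}, preprint (2022).

\bibitem[MS77]{MS77} O.~McBryan and T.~Spencer, \emph{On the decay of correlations in $SO(n)$-symmetric ferromagnets}, Comm. Math. Phys. 53 (1977).

\bibitem[Pr74]{Pr74} C.~J.~Preston, \emph{A generalization of the FKG inequalities}, Comm. Math. Phys. 36 (1974).

\bibitem[QV25]{QV25} Y.~Qu and B.~Valk\'o, \emph{On the pair correlation function of the $\mathrm{Sine}_\beta$ process}, preprint (2025).

\bibitem[Zh26a]{Zh26a} A.~Zhang, \emph{Almost-optimal bulk regularity conditions in the CLT for G$\beta$E}, October 2026, earlier version of arXiv:2610.24211.

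\bibitem[Zh26b]{Zh26b} A.~Zhang, \emph{Almost-optimal CLT for G$\beta$E via Lorentzian polynomials}, arXiv:2610.24211.

\end{thebibliography}

\end{document}
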